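# On the number of M-multipliers in necessary conditions for second-order weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ouyang, Ye and Zhang gave necessary conditions for second-order weak sharp minima in which each convex subset of a second-order tangent set receives a directional Clarke multiplier. We determine how far Clarke multipliers can be replaced by Mordukhovich (M-) multipliers. Under directional metric subregularity, a convex combination of $k+1$ directional M-multipliers suffices for a convex subset of dimension $k$. For complementarity constraints over a proper cone $Q$, together with a convex constraint set, we prove a dichotomy under the same qualification. If $Q$ is simplicial, one M-multiplier suffices for each convex subset. For every other proper cone and every $k\ge1$, we construct a problem with $k$ complementarity constraints in which a subset of dimension $k$ needs $k+1$ M-multipliers. This problem has a convex quadratic objective and a linear constraint mapping, and it satisfies the directional Robinson constraint qualification. We also show that the conditions on the asymptotic second-order tangent cone and on the outer second-order tangent set may have no multiplier in common.

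**Key words.** second-order weak sharp minima, M-multiplier, outer second-order tangent set, asymptotic second-order tangent cone, cone complementarity constraint, simplicial cone

## 1 Introduction

We consider the set-constrained problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{1}$$
with $C^2$ mappings $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and a closed set $K\subset\mathbb R^m$. An important source of nonconvex sets $K$ is the complementarity set
$$\Sigma_Q:=\{(\xi,\eta)\in Q\times Q^*\mid\langle\xi,\eta\rangle=0\}$$
of a closed convex cone $Q$ with dual cone $Q^*$. The nonnegative orthant gives ordinary complementarity constraints. The second-order cone and the positive semidefinite cone give the problems studied in [12] and [4].

Let $\Phi:=g^{-1}(K)$, and let $S$ be the solution set of (1). A point $\bar x\in S$ is a *local second-order weak sharp minimizer* with constants $\kappa,\delta>0$ if
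$$f(x)\ge f(\bar x)+\kappa\operatorname{dist}(x,S)^2\quad\text{for all }x\in\Phi\text{ with }\|x-\bar x\|<\delta. \tag{2}$$
The classical theory of this property can be found in [2] and [3, Section 3.5]. For nonconvex $K$, necessary conditions were obtained by Ma, Ouyang, Ye and Zhang [8]. They build on the conditions for local minima in [5, 9] and on Penot's asymptotic cone [10].

To recall these conditions, let $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, and fix $x\in S$ near $\bar x$ and a critical direction $d$ at $x$. Write $T^2$ and $T''$ for the outer second-order tangent set and the asymptotic second-order tangent cone to $K$ at $g(x)$ in direction $\nabla g(x)d$. For a nonempty convex set $Y$ with support function $\sigma_Y$, one seeks a multiplier $\lambda$ such that
$$\sigma_Y(\lambda)\le0 \tag{3}$$
in the case $Y\subset T''$, and
$$\nabla^2_{xx}L(x,\lambda)(d,d)-\sigma_Y(\lambda)\ge2\kappa\operatorname{dist}(d,T_S(x))^2 \tag{4}$$
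in the case $Y\subset T^2$.

Under the directional Robinson constraint qualification (DirRCQ), a directional Clarke multiplier with the required property exists. This is [8, Theorem 3.9] for singletons $Y$ and [8, Corollary 3.10] in general. Under the weaker metric subregularity constraint qualification (MSCQ), [8, Theorem 3.8] provides the more informative M-multipliers, but it is stated with a lower generalized support function. The type of multiplier matters for complementarity problems: for a proper cone $Q$, the Clarke normal cone to $\Sigma_Q$ at the origin is the whole space.

Our purpose is to find out how close to an M-multiplier the vector $\lambda$ in (3) and (4) can be taken. In Theorem 3.2 we show that, under directional MSCQ, it can be a convex combination of $\dim Y+1$ directional M-multipliers. In particular, [8, Theorem 3.9] holds with M-multipliers, and with directional MSCQ in place of DirRCQ.

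Our main result, Theorem 4.5, is the matching lower bound. For every nonsimplicial proper cone $Q$ and every $k\ge1$, it gives a problem with $K=(\Sigma_Q)^k\times\mathbb R^{2k}_-$ and a convex set $Y$ of dimension $k$ for which no convex combination of $k$ M-multipliers satisfies (3) or (4). DirRCQ holds in this problem. Hence [8, Corollary 3.10] cannot be stated with convex combinations of any fixed number of M-multipliers, even under its own hypotheses. Simplicial cones are a true exception: for them one M-multiplier suffices under directional MSCQ (Theorem 4.1).

The closest earlier work on complementarity constraints that we know is that of Harder [6, 7]. For the orthant, he obtained first-order conditions between M- and strong stationarity by averaging the multipliers of the branches. Theorem 4.1 adapts his idea to the second order. Theorem 4.5 shows that its conclusion fails for every nonsimplicial proper cone.

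Section 2 fixes the notation and collects the facts we use. Section 3 proves the upper bound and gives two examples that limit it. Section 4 treats complementarity constraints, and Section 5 concludes.

## 2 Notations and Preliminary Results

The dimension of a convex set is that of its affine hull. For a set $A$, we write $\operatorname{co}A$ for its convex hull and $\operatorname{co}_rA$ for the set of convex combinations of at most $r$ of its points. A cone $Q\subset\mathbb R^s$ is *proper* if it is closed, convex and pointed and has nonempty interior. It is *simplicial* if it is generated by $s$ linearly independent vectors. Its dual is $Q^*:=\{\eta\mid\langle\xi,\eta\rangle\ge0\ \forall\xi\in Q\}$.

For a closed set $A$ and $y\in A$, let $T_A(y)$ be the contingent cone and let $\hat N_A(y)$, its polar, be the Fréchet normal cone. The directional limiting normal cone is the closed cone
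$$N_A(y;v):=\{\lambda\mid\exists t_j\downarrow0,\ v_j\to v,\ \lambda_j\to\lambda:\ y+t_jv_j\in A,\ \lambda_j\in\hat N_A(y+t_jv_j)\},$$
and $N_A(y):=N_A(y;0)$. If $A$ is convex and $v\in T_A(y)$, then $N_A(y;v)=N_A(y)\cap\{v\}^\perp$; see [5, (5)]. The two second-order objects are the closed sets
$$T_A^2(y;v):=\{w\mid\exists t_j\downarrow0,\ w_j\to w:\ y+t_jv+\tfrac12t_j^2w_j\in A\},$$
$$T_A''(y;v):=\{w\mid\exists t_j,r_j\downarrow0,\ t_j/r_j\to0,\ w_j\to w:\ y+t_jv+\tfrac12t_jr_jw_j\in A\}.$$

For $x\in\Phi$, the critical cone and the set of directional M-multipliers are
$$C(x):=\{d\mid\nabla g(x)d\in T_K(g(x)),\ \nabla f(x)d\le0\},$$
$$\Lambda(x;d):=\{\lambda\in N_K(g(x);\nabla g(x)d)\mid\nabla_xL(x,\lambda)=0\}.$$
Directional Clarke multipliers are defined in the same way, using the closed convex hull $N_K^c(g(x);\nabla g(x)d)$ of the normal cone. They include all elements of $\operatorname{co}\Lambda(x;d)$.

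MSCQ holds at $x$ in direction $d$ with constant $\varrho>0$ if, for some $r>0$,
$$\operatorname{dist}(x+h,\Phi)\le\varrho\operatorname{dist}(g(x+h),K)$$
whenever $\|h\|\le r$ and $\big\|\|d\|h-\|h\|d\big\|\le r\|h\|\|d\|$. DirRCQ holds at $x$ in direction $d$ if $0$ is the only $\lambda\in N_K^c(g(x);\nabla g(x)d)$ with $\nabla g(x)^T\lambda=0$. For $d\in C(x)$, DirRCQ implies MSCQ in direction $d$ [5, Proposition 4].

**Assumption 2.1.** The point $\bar x\in S$ satisfies (2), $x\in S$, $\|x-\bar x\|<\delta$, $d\in C(x)$, and MSCQ holds at $x$ in direction $d$ with constant $\varrho$.

We keep the abbreviations $T^2$ and $T''$ from the introduction.

**Proposition 2.2** ([5, Proposition 5], [9, Lemma 2.4 and Proposition 2.7]). *Under Assumption 2.1, $d\in T_\Phi(x)$ and the following hold.*

(i) *For all $u\in\mathbb R^n$,*
$$\operatorname{dist}(u,T_\Phi^2(x;d))\le\varrho\operatorname{dist}(\nabla g(x)u+\nabla^2g(x)(d,d),T^2),$$
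$$\operatorname{dist}(u,T''_\Phi(x;d))\le\varrho\operatorname{dist}(\nabla g(x)u,T'').$$

(ii) *If $T$ is $T^2$ or $T''$, then $\hat N_T(w)\subset N_K(g(x);\nabla g(x)d)$ for all $w\in T$.*

The next lemma is a penalized form of the primal conditions behind [8, Theorem 3.3].

**Lemma 2.3.** *Let Assumption 2.1 hold and put $\rho:=\varrho\|\nabla f(x)\|$. Then, for all $u\in\mathbb R^n$,*
$$\nabla f(x)u+\rho\operatorname{dist}(\nabla g(x)u,T'')\ge0, \tag{5}$$
*and, if $T^2\ne\emptyset$,*
$$\nabla f(x)u+\rho\operatorname{dist}(\nabla g(x)u+\nabla^2g(x)(d,d),T^2)\ge2\kappa\operatorname{dist}(d,T_S(x))^2-\nabla^2f(x)(d,d). \tag{6}$$

**Proof.** Since $x$ is optimal and $d\in T_\Phi(x)\cap C(x)$, we have $\nabla f(x)d=0$.

Let $u'\in T''_\Phi(x;d)$, with feasible points $x_j=x+t_jd+\frac12t_jr_ju_j$ as in the definition. Then
$$0\le f(x_j)-f(x)=\tfrac12t_jr_j\nabla f(x)u_j+O(t_j^2),$$
so $\nabla f(x)u'\ge0$.

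Let $u'\in T^2_\Phi(x;d)$, with feasible points $x_j=x+t_jd+\frac12t_j^2u_j$. The definition of $T_S(x)$ gives $\liminf_j\operatorname{dist}(x_j,S)/t_j\ge\operatorname{dist}(d,T_S(x))$. Hence (2) and Taylor's formula yield
$$\nabla f(x)u'+\nabla^2f(x)(d,d)\ge2\kappa\operatorname{dist}(d,T_S(x))^2. \tag{7}$$

For arbitrary $u$, apply these two inequalities to a point $u'$ of the respective set that is nearest to $u$, and use Proposition 2.2(i). ∎

## 3 Necessary conditions in terms of M-multipliers

In this section we prove the upper bound. The multipliers are obtained as gradients of the value function of the penalized problems (5) and (6). Their number is then reduced by Helly's theorem, in the manner of Bohnenblust, Karlin and Shapley [1].

**Lemma 3.1.** *Let $T\subset\mathbb R^m$ be nonempty and closed, and let $N$ be a closed set containing $\hat N_T(w)$ for all $w\in T$. Suppose that $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, $\rho\ge0$ and $\gamma\in\mathbb R$ satisfy*
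$$\langle c,u\rangle+\rho\operatorname{dist}(Au+b,T)\ge\gamma\quad\forall u\in\mathbb R^n.$$
*Put $M:=\{\lambda\in N\mid A^T\lambda+c=0,\ \|\lambda\|\le\rho\}$. Then for every nonempty convex $Y\subset T$ of dimension $k$ there is $\lambda\in\operatorname{co}_{k+1}M$ with $\langle\lambda,b\rangle-\sigma_Y(\lambda)\ge\gamma$.*

**Proof.** Define
$$\varphi(z):=\inf\{\langle c,u\rangle+\rho\|Au+z-w\|\mid u\in\mathbb R^n,\ w\in T\}.$$
This is an infimum of $\rho$-Lipschitz functions of $z$, and $\varphi(b)\ge\gamma$. So $\varphi$ is finite and $\rho$-Lipschitz. Moreover, $\varphi\le0$ on $T$, and $\varphi(z+Ah)=\varphi(z)-\langle c,h\rangle$ for all $z$ and $h$.

We claim that $\lambda:=\nabla\varphi(z)$ belongs to $M$ whenever $\varphi$ is differentiable at $z$. The properties just listed give $\|\lambda\|\le\rho$ and $A^T\lambda+c=0$, so it remains to show $\lambda\in N$. Given $\varepsilon>0$, choose $r>0$ with
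$$\varphi(z+h)\ge\varphi(z)+\langle\lambda,h\rangle-\varepsilon r\quad\text{for }\|h\|\le r.$$
Choose $(u,w)$ attaining the infimum defining $\varphi(z)$ up to $\varepsilon r$. For $w'\in T$, the pair $(u,w')$ shows that $\varphi(z+w'-w)\le\varphi(z)+\varepsilon r$. Therefore
$$\langle\lambda,w'-w\rangle\le2\varepsilon r\quad\text{for all }w'\in T\text{ with }\|w'-w\|\le r.$$

Let $w^*$ maximize $\langle\lambda,w'-w\rangle-\frac{3\varepsilon}{r}\|w'-w\|^2$ over these $w'$. This function is zero at $w$ and negative when $\|w'-w\|=r$. Thus $w^*$ is a local maximizer on $T$, and
$$\lambda-\tfrac{6\varepsilon}{r}(w^*-w)\in\hat N_T(w^*)\subset N.$$
Hence $\operatorname{dist}(\lambda,N)\le6\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows.

By Rademacher's theorem, the compact set $M$ is nonempty. Fix $w\in T$. By Fubini's theorem, for almost every $h$ the function $\varphi$ is differentiable at $h+w+t(b-w)$ for almost every $t\in[0,1]$. Integrating in $t$ and letting $h\to0$, we obtain
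$$\gamma\le\varphi(b)-\varphi(w)\le\max_{\lambda\in M}\langle\lambda,b-w\rangle. \tag{8}$$

Now take an increasing sequence of nonempty polytopes $Y_j\subset Y$ whose union is dense in $Y$. By (8), the compact convex sets
$$\{w\in Y_j\mid\langle\lambda,b-w\rangle\le\gamma-1/j\},\qquad\lambda\in M,$$
have empty intersection. They lie in an affine space of dimension $k$. By Helly's theorem, there are $\lambda^0,\dots,\lambda^k\in M$, not necessarily distinct, with $\max_i\langle\lambda^i,b-w\rangle>\gamma-1/j$ on $Y_j$. The minimax theorem gives a convex combination $\lambda_j$ of these points with $\langle\lambda_j,b-w\rangle\ge\gamma-1/j$ on $Y_j$. The set $\operatorname{co}_{k+1}M$ is compact, and any cluster point of $(\lambda_j)$ has the required property. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $Y$ be a nonempty convex set of dimension $k$.*

(i) *If $Y\subset T''$, then (3) holds for some $\lambda\in\operatorname{co}_{k+1}\Lambda(x;d)$.*

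(ii) *If $Y\subset T^2$, then (4) holds for some $\lambda\in\operatorname{co}_{k+1}\Lambda(x;d)$.*

*In both cases the M-multipliers involved can be taken of norm at most $\varrho\|\nabla f(x)\|$.*

**Proof.** Apply Lemma 3.1 with $A=\nabla g(x)$, $c=\nabla f(x)^T$ and $N=N_K(g(x);\nabla g(x)d)$. This choice of $N$ is allowed by Proposition 2.2(ii). For (i), use (5) with $b=0$ and $\gamma=0$. For (ii), use (6) with $b=\nabla^2g(x)(d,d)$ and $\gamma$ equal to its right-hand side. ∎

Theorem 3.2 has a weaker constraint qualification and a smaller multiplier set than [8, Theorem 3.9 and Corollary 3.10]. It also covers their versions for $\varepsilon$-proximal normals $d$, where the lower bound is $2\kappa(1-2\varepsilon)^2\|d\|^2$ with $0\le\varepsilon<1/2$. Indeed, such $d$ satisfy $\operatorname{dist}(d,\hat N_S(x))\le\varepsilon\|d\|$, and Moreau's decomposition gives
$$\operatorname{dist}(d,T_S(x))^2\ge\|d\|^2-\operatorname{dist}(d,\hat N_S(x))^2\ge(1-\varepsilon^2)\|d\|^2\ge(1-2\varepsilon)^2\|d\|^2.$$

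Two examples show limits to further improvement. The first gives the lower bound $k+1$ for a union of half-spaces, where it is elementary.

**Example 3.3.** Consider
$$\min_{x\in\mathbb R^3}\ x_1+x_2^2\quad\text{s.t.}\quad(-x_1,\dots,-x_1)\in K:=\{z\in\mathbb R^{k+1}\mid\min_iz_i\le0\}.$$
Here $\Phi=\{x\mid x_1\ge0\}$, $S$ is the $x_3$-axis, and (2) holds at $0$ with $\kappa=\delta=1$. For $d=(0,1,0)$ we have $T^2=T''=K$. The cone $N_K(0)$ is the union of the nonnegative coordinate half-axes. Hence DirRCQ holds at $0$, and $\Lambda(0;d)$ consists of the $k+1$ coordinate unit vectors.

The set $Y:=\{z\mid\sum_iz_i=0\}\subset K$ has dimension $k$. The only $\lambda$ with $\nabla_xL(0,\lambda)=0$ and $\sigma_Y(\lambda)<\infty$ is $(1,\dots,1)/(k+1)$. It is not a sum of fewer than $k+1$ limiting normals.

Like [8, Theorem 3.8 and Corollary 3.10], Theorem 3.2 supplies separate multipliers for $T''$ and $T^2$. The second example shows that this is unavoidable, even when both sets are convex.

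**Example 3.4.** Let $K:=K_1\cup K_2$, where $K_1:=\mathbb R\times\mathbb R_+^2$ and $K_2:=\{z\in\mathbb R^3\mid z_3\ge|z_1|^{3/2}+2z_1^2\}$. Consider
$$\min_{x\in\mathbb R^3}\ x_2+x_1^2\quad\text{s.t.}\quad(x_1,\ x_2,\ x_2+2x_1^2)\in K.$$
Then $\Phi=\{x\mid x_2\ge0\}$, $S$ is the $x_3$-axis, and (2) holds at $0$ with $\kappa=\delta=1$. Since $N_K(0)\subset N_{K_1}(0)\cup N_{K_2}(0)=\{0\}\times\mathbb R^2_-$, DirRCQ holds at $0$ in all directions.

Let $d=(1,0,0)$. The set $K_2$ contributes nothing to $T^2$. It contributes $\mathbb R^2\times\mathbb R_+$ to $T''$, as one sees by taking $r_j=t_j^{1/4}$. Thus
$$T^2=\mathbb R\times\mathbb R^2_+,\qquad T''=\mathbb R^2\times\mathbb R_+.$$
The conditions $\nabla_xL(0,\lambda)=0$ and $\sigma_{T''}(\lambda)\le0$ force $\lambda=(0,0,-1)$. For this vector,
$$\nabla^2_{xx}L(0,\lambda)(d,d)-\sigma_{T^2}(\lambda)=-2<0.$$
So no multiplier satisfies both conditions. The same conclusion applies to [8, Theorem 3.8], because the lower generalized support function of a closed convex set equals its support function [5, Proposition 6].

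## 4 Sharp bounds for cone complementarity constraints

We now determine the number of M-multipliers needed when $K$ is a product of complementarity sets and a convex set. Up to the order of the coordinates, $(\Sigma_Q)^l=\Sigma_{Q^l}$, and $Q^l$ is simplicial if $Q$ is. We begin with the simplicial case, where we use Harder's idea [6, 7] of averaging the multipliers of the branches.

**Theorem 4.1.** *Let Assumption 2.1 hold with $K=\Sigma_Q\times P$, where $Q\subset\mathbb R^s$ is simplicial and $P$ is closed and convex. Then for every nonempty convex $Y\subset T''$ some $\lambda\in\Lambda(x;d)$ satisfies (3), and for every nonempty convex $Y\subset T^2$ some $\lambda\in\Lambda(x;d)$ satisfies (4).*

**Proof.** Write $Q=G\mathbb R_+^s$ with $G$ invertible, so that $Q^*=G^{-T}\mathbb R^s_+$. The statement is invariant under invertible linear changes in the range of $g$. We may therefore assume that $K=\Delta^s\times P$, where $\Delta\subset\mathbb R^2$ is the union of the two nonnegative half-axes.

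Write $g(x)=(y_1,\dots,y_s,y_P)$ and $\nabla g(x)d=(v_1,\dots,v_s,v_P)$, and put $I:=\{i\mid y_i=v_i=0\}$. For $i\notin I$ and small $t>0$, the point $y_i+tv_i$ is a nonzero point of $\Delta$ on a fixed axis $L_i$. Within distance $o(t)$ of this point, $\Delta$ coincides with $L_i$. Let $T$ be $T''$ or $T^2$, according to the case considered, and let $T_P$ be the corresponding second-order set of $P$. Then
$$T=\Delta^I\times\prod_{i\notin I}L_i\times T_P.$$
Since $N_P(y_P;v_P)$ is convex, every $\lambda\in\operatorname{co}\Lambda(x;d)$ satisfies
$$\lambda_i\perp L_i\quad(i\notin I),\qquad\lambda_P\in N_P(y_P;v_P). \tag{9}$$

For $i\in I$, the projection of $Y$ on the $i$th factor is a convex subset of $\Delta$, so it lies in one half-axis. After exchanging coordinates, we may assume that this is $\mathbb R_+e_1$. Let $Y_P$ be the projection of $Y$ on the last factor. Let $E$ be the set of $\lambda\in\operatorname{co}\Lambda(x;d)$ that satisfy the desired inequality with $\sigma_{Y_P}(\lambda_P)$ in place of $\sigma_Y(\lambda)$. The set $E$ is convex.

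For $\alpha\in\{1,2\}^I$, apply Theorem 3.2 to the convex set
$$\prod_{i\in I}\mathbb R_+e_{\alpha_i}\times\prod_{i\notin I}L_i\times Y_P\subset T.$$
Its support function is finite at the resulting multiplier $\lambda^\alpha$, and hence equals $\sigma_{Y_P}(\lambda^\alpha_P)$ there. Thus $\lambda^\alpha\in E$, and $\lambda^\alpha_{i,\alpha_i}\le0$ for $i\in I$. For $\theta\in[0,1]^I$ put
$$\lambda(\theta):=\sum_{\alpha}\Big(\prod_{\alpha_i=1}\theta_i\prod_{\alpha_i=2}(1-\theta_i)\Big)\lambda^\alpha\in E.$$
If $\theta_i=1$, then $\lambda_{i,1}(\theta)\le0$. If $\theta_i=0$, then $\lambda_{i,2}(\theta)\le0$.

By Brouwer's theorem, some $\theta$ equals the projection of $(\theta_i+\lambda_{i,1}(\theta))_{i\in I}$ onto $[0,1]^I$. Let $\lambda:=\lambda(\theta)$. If $\lambda_{i,1}>0$, then $\theta_i=1$, which is a contradiction. If $\lambda_{i,1}<0$, then $\theta_i=0$. Hence
$$\lambda_i\in\{0\}\times\mathbb R\quad\text{or}\quad\lambda_i\in\mathbb R^2_-\qquad(i\in I). \tag{10}$$
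By (9) and (10), $\sigma_Y(\lambda)\le\sigma_{Y_P}(\lambda_P)$. So $\lambda$ satisfies the desired inequality.

It remains to check that $\lambda\in N_K(g(x);\nabla g(x)d)$. Take $t_j\downarrow0$, together with points and Fréchet normals of $P$, realizing $\lambda_P\in N_P(y_P;v_P)$. In the other factors choose the following points of $\Delta$:

- $y_i+t_jv_i$ if $i\notin I$;
- $(t_j^2,0)$ if $i\in I$ and $\lambda_{i,1}=0$;
- $(0,0)$ for the remaining $i\in I$.

Each point has the form $y_i+t_jv_i+o(t_j)$, and $\lambda_i$ is a Fréchet normal to $\Delta$ there by (9) and (10). The Fréchet normal cone of a product is the product of the Fréchet normal cones, so $\lambda\in\Lambda(x;d)$. ∎

For general cones we need only a rough upper estimate of the limiting normal cone.

**Lemma 4.2.** *Let $Q$ be a proper cone and $-(\mu,\nu)\in N_{\Sigma_Q}(0)$. Then $\mu\in Q^*$, or $\nu\in Q$, or there is $(\xi,\eta)\in\Sigma_Q$ with $\|\xi\|=\|\eta\|=1$ and $\langle\mu,\xi\rangle=\langle\nu,\eta\rangle=0$.*

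**Proof.** Each alternative defines a closed set of pairs $(\mu,\nu)$. It is therefore enough to consider $-(\mu,\nu)\in\hat N_{\Sigma_Q}(\xi,\eta)$. If $\eta=0$, then $(\xi+Q)\times\{0\}\subset\Sigma_Q$, which gives $\mu\in Q^*$. Likewise, $\xi=0$ gives $\nu\in Q$. If both vectors are nonzero, they can be rescaled independently within $\Sigma_Q$. This gives $\langle\mu,\xi\rangle=\langle\nu,\eta\rangle=0$. ∎

The next lemma is the geometric core of the lower bound. It is the only place where we use that $Q$ is not simplicial.

**Lemma 4.3.** *Let $Q\subset\mathbb R^s$ be a nonsimplicial proper cone. Then there are $c^0,c^1,w^0,w^1\in\mathbb R^{2s}$ such that*

(i) $\max\{\langle c^0,z\rangle,\langle c^1,z\rangle\}\ge0$ *for all $z\in\Sigma_Q$;*

(ii) $-(c^0+\tau c^1)\notin N_{\Sigma_Q}(0)$ *for all $\tau>0$;*

(iii) $\mathbb R_+w^0+\mathbb R_+w^1\subset\Sigma_Q$, $\langle c^0,w^0\rangle<0$ *and* $\langle c^1,w^1\rangle<0$.

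**Proof.** By Straszewicz's theorem [11, Theorem 18.6], applied to a compact base, a proper cone is the closed convex hull of its exposed rays. Choose one generator for each exposed ray of $Q$. These generators are linearly dependent, since otherwise $Q$ would be simplicial. Let $\xi^1$ be one that is a linear combination of the others.

The exposed rays of $Q^*$ span $\mathbb R^s$, so one of them has a generator $\eta^1$ with $\langle\xi^1,\eta^1\rangle>0$. By the choice of $\xi^1$, another of the chosen generators, $\xi^0$, is not orthogonal to $\eta^1$. Let $\eta^0\in Q^*$ expose the ray of $\xi^0$. Then
$$\langle\xi^0,\eta^0\rangle=0,\qquad\langle\xi^0,\eta^1\rangle>0,\qquad\langle\xi^1,\eta^0\rangle>0,\qquad\langle\xi^1,\eta^1\rangle>0. \tag{11}$$

Choose $p\in Q^*$ and $q\in Q$ with $Q\cap\{p\}^\perp=\mathbb R_+\xi^1$ and $Q^*\cap\{q\}^\perp=\mathbb R_+\eta^1$. Fix $e\in\operatorname{int}Q$ and $e^*\in\operatorname{int}Q^*$, and put
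$$a:=\eta^1-\varepsilon e^*,\qquad b:=\xi^1-\varepsilon e.$$
By (11), we can take $\varepsilon>0$ so small that $\langle a,\xi^j\rangle>0$ and $\langle b,\eta^j\rangle>0$ for $j=0,1$. Consider the compact set
$$\Gamma:=\{(\xi,\eta)\in\Sigma_Q\mid\|\xi\|=\|\eta\|=1,\ \langle a,\xi\rangle\ge0,\ \langle b,\eta\rangle\ge0\}.$$

On $\Gamma$ we have $\langle p,\xi\rangle>0$. Otherwise $\xi$ would be a positive multiple of $\xi^1$, and complementarity would give $\langle b,\eta\rangle=-\varepsilon\langle e,\eta\rangle<0$. In the same way, $\langle q,\eta\rangle>0$ on $\Gamma$. After multiplying $p$ by a large constant, we therefore have
$$\langle p,\xi\rangle\langle q,\eta\rangle>\langle a,\xi\rangle\langle b,\eta\rangle\quad\forall(\xi,\eta)\in\Gamma. \tag{12}$$
Define
$$c^0:=(-a,q),\qquad c^1:=(p,-b),\qquad w^0:=(\xi^0,0),\qquad w^1:=(0,\eta^0).$$
Assertion (iii) follows from (11) and the choice of $\varepsilon$.

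Suppose (i) fails at $z=(\xi,\eta)$. Then $\langle a,\xi\rangle>\langle q,\eta\rangle\ge0$ and $\langle b,\eta\rangle>\langle p,\xi\rangle\ge0$. The pair $(\xi/\|\xi\|,\eta/\|\eta\|)$ belongs to $\Gamma$, and multiplying the two inequalities contradicts (12).

For (ii), write $c^0+\tau c^1=(\mu,\nu)$, so that $\mu=\tau p-a$ and $\nu=q-\tau b$. Since $\langle\mu,\xi^1\rangle<0$ and $\langle\nu,\eta^1\rangle<0$, the first two alternatives of Lemma 4.2 fail. The third would give unit vectors with $(\xi,\eta)\in\Sigma_Q$ and
$$\langle a,\xi\rangle=\tau\langle p,\xi\rangle\ge0,\qquad\langle b,\eta\rangle=\tau^{-1}\langle q,\eta\rangle\ge0.$$
This pair belongs to $\Gamma$ and makes the two sides of (12) equal, which is impossible. ∎

**Example 4.4.** For the second-order cone $Q=\{\xi\in\mathbb R^3\mid\xi_1\ge\|(\xi_2,\xi_3)\|\}$, explicit data are available. Put
$$\mu(\tau):=(\tau,-3,0),\qquad\nu(\tau):=(2,0,\tau),\qquad c^0:=(\mu(2),\nu(2)),\qquad c^1:=(\mu(3),\nu(3)).$$
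Nonzero complementary vectors are positive multiples of $(1,\omega)$ and $(1,-\omega)$, where $\omega\in\mathbb R^2$ is a unit vector. The inner products of these two vectors with $\mu(\tau)$ and $\nu(\tau)$ are $\tau-3\omega_1$ and $2-\tau\omega_2$, respectively.

Since $\omega_1\omega_2\le1/2$, both numbers are nonnegative for $\tau=\max\{2,3\omega_1\}\in[2,3]$. Together with $\nu(2),\mu(3)\in Q$, this gives property (i) of Lemma 4.3. The two numbers never vanish simultaneously, and $\mu(\tau),\nu(\tau)\notin Q$ for $2<\tau<3$. So Lemma 4.2 gives (ii). Property (iii) holds for $w^0=((1,\omega),0)$ and $w^1=(0,(1,-\omega))$ with $\omega=(1,1)/\sqrt2$.

To prove the lower bound, we use $k$ copies of the configuration in Lemma 4.3 at widely separated scales. Each scale forces a weight of a different size in the convex combination.

**Theorem 4.5.** *Let $Q\subset\mathbb R^s$ be a nonsimplicial proper cone and let $k\ge1$. There is a problem (1) with $K=(\Sigma_Q)^k\times\mathbb R_-^{2k}$, a convex quadratic $f$ and a linear $g$ that has the following properties.*

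(i) *The solution set is a line through $\bar x=0$, and (2) holds with $\kappa=\delta=1$.*

(ii) *DirRCQ holds at every feasible point in every direction.*

(iii) *There are a unit vector $d\in C(0)$ orthogonal to $S$ and a polytope $Y\subset T^2\cap T''$ of dimension $k$ such that*
$$\sigma_Y(\lambda)>2=\nabla^2_{xx}L(0,\lambda)(d,d)\quad\forall\lambda\in\operatorname{co}_k\Lambda(0;d).$$

*In particular, no convex combination of $k$ directional M-multipliers satisfies (3) or (4) for this $Y$, even if $\kappa$ is replaced by $0$ in (4).*

**Proof.** Take $c^0,c^1,w^0,w^1$ from Lemma 4.3. Its assertions (i) and (iii) imply $\langle c^0,w^1\rangle\ge0$. After multiplying $w^0$ and $w^1$ by positive numbers, we have
$$\langle c^0,w^0\rangle=-2(k+2),\qquad\langle c^1,w^0\rangle\le A,\qquad0\le\langle c^0,w^1\rangle\le1,\qquad\langle c^1,w^1\rangle=-B \tag{13}$$
for some $A,B>0$. Put $D:=(k+2)/B$ and fix $R>\max\{1,\,2kD,\,kAD\}$. In the variables $x=(z,r,u)\in(\mathbb R^{2s})^k\times\mathbb R^k\times\mathbb R^2$, consider
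$$\begin{aligned}\min\quad&\sum_{i=1}^k\big(r_i+\|z_i\|^2\big)+u_1^2\\ \text{s.t.}\quad&z_i\in\Sigma_Q,\quad\langle c^0,z_i\rangle-r_i\le0,\quad R^i\langle c^1,z_i\rangle-r_i\le0\qquad(i=1,\dots,k).\end{aligned}$$

By Lemma 4.3(i), all feasible points have $r_i\ge0$. Thus $S$ is the $u_2$-axis. For feasible $x$ with $\|x\|<1$,
$$f(x)\ge\|r\|^2+\|z\|^2+u_1^2=\operatorname{dist}(x,S)^2.$$
This proves (i).

Write a multiplier as $\lambda=(\zeta_i,t_i',t_i)_{i=1}^k$, in the order of the constraints. Every directional Clarke normal to $K$ has $t_i',t_i\ge0$. If $\nabla g(x)^T\lambda=0$, the $r_i$-component gives $t_i'=t_i=0$. The $z_i$-component then gives $\zeta_i=0$. This proves (ii).

For (iii), let $d$ be the unit vector of the coordinate $u_1$. Then $\nabla f(0)d=0$, $\nabla g(0)d=0$, and $\nabla^2_{xx}L(0,\lambda)(d,d)=2$ for all $\lambda$. Since $K$ is a closed cone, $T^2=T''=K$. Let
$$Y:=[w^0,w^1]^k\times\{0\}\subset K.$$
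The inclusion follows from Lemma 4.3(iii). By (13), $w^0\ne w^1$, so $\dim Y=k$.

Every $\lambda\in\operatorname{co}\Lambda(0;d)$ satisfies $\nabla_xL(0,\lambda)=0$ and $t_i',t_i\ge0$. Therefore
$$t_i\in[0,1],\qquad t_i'=1-t_i,\qquad\zeta_i=-(1-t_i)c^0-t_iR^ic^1.$$
If $\lambda$ is itself an M-multiplier, then $\zeta_i\in N_{\Sigma_Q}(0)$. Lemma 4.3(ii) then gives
$$t_i\in\{0,1\}\quad(i=1,\dots,k)\qquad\text{for all }\lambda\in\Lambda(0;d). \tag{14}$$

Suppose now that some $\lambda\in\operatorname{co}_k\Lambda(0;d)$ has $\sigma_Y(\lambda)\le2$. Put $h_i:=\min\{\langle-\zeta_i,w^0\rangle,\langle-\zeta_i,w^1\rangle\}$, so that $\sum_ih_i=-\sigma_Y(\lambda)\ge-2$. By (13),
$$h_i\le1-BR^it_i,\qquad h_i\le-2(k+2)(1-t_i)+AR^it_i. \tag{15}$$
In particular all $h_i\le1$, and hence all $h_i\ge-(k+1)$. The first inequality in (15) now gives $R^it_i\le D$, and so $t_i\le1/2$. The second then gives $-(k+1)\le-(k+2)+AR^it_i$. We conclude that
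$$\frac{1}{AR^i}\le t_i\le\frac{D}{R^i}\qquad(i=1,\dots,k). \tag{16}$$

Let $\theta_1,\dots,\theta_k\ge0$ be the weights in a representation of $\lambda$ as a convex combination of $k$ M-multipliers. By (14), each $t_i$ is the sum of some of these weights. By (16), the largest weight in that sum lies in
$$J_i:=\Big[\frac{1}{kAR^i},\ \frac{D}{R^i}\Big].$$
The largest of all the weights lies in $J_0:=[1/k,1]$. By the choice of $R$, the $k+1$ intervals $J_0,\dots,J_k$ are pairwise disjoint. They cannot each contain one of the $k$ numbers $\theta_1,\dots,\theta_k$. This contradiction proves (iii). ∎

The failure persists when $Y$ is enlarged, for instance to a maximal convex subset of $K$. Moreover, $\nabla g(0)d=0$ implies that $\Lambda(0;d)$ is the set of all ordinary M-multipliers. So the lower bound does not come from restricting to directional multipliers, and its version for (3) is already a first-order statement.

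Combining Theorems 3.2, 4.1 and 4.5 gives the exact worst case.

**Corollary 4.6.** *Let $Q$ be a proper cone and let $k\ge0$. Consider all problems (1) with $K=(\Sigma_Q)^l\times P$, where $l\ge1$ is arbitrary and $P$ is closed and convex. Let $r(Q,k)$ be the least positive integer $r$ such that, under Assumption 2.1, every nonempty convex $Y\subset T^2$ of dimension at most $k$ admits $\lambda\in\operatorname{co}_r\Lambda(x;d)$ satisfying (4). Then*
$$r(Q,k)=\begin{cases}1,&\text{if $Q$ is simplicial},\\ k+1,&\text{otherwise}.\end{cases}$$
*The same formula holds for subsets of $T''$ and condition (3).*

The second case includes second-order cones of dimension at least three and positive semidefinite cones of order at least two. It also includes polyhedral cones such as the cone over a square.

## 5 Conclusions

Under directional MSCQ, the pointwise multiplier rule of [8, Theorem 3.9] holds with M-multipliers. The rule for convex subsets in [8, Corollary 3.10] holds with convex combinations of $k+1$ M-multipliers, where $k$ is the dimension of the subset. This number is optimal for products of complementarity constraints over any nonsimplicial proper cone together with linear inequalities, and it drops to one for simplicial cones.

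Our lower bound uses $k$ complementarity constraints. For a single semidefinite complementarity constraint it shows only that two M-multipliers can be necessary. We do not know whether the number needed in that case grows with the order of the matrices.
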